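\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{Minimax rates for the multistate functional Cox model with scheduled examinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chronic diseases are often followed through several states at examinations held on, or close to, a common schedule. We ask how accurately the effects of scalar and functional covariates on each transition can then be estimated in a Markov Cox model with unspecified baseline intensities. The answer depends on $d$, the largest number of transitions that start in one communicating class of the transition graph, which may have cycles. We assume that the covariates are bounded, time-independent and suitably continuous, that every non-absorbing state is represented at entry, that the law of the entry data is known, and that examinations are uniform within a small distance $w\ge0$ of the schedule. Near any smooth positive baseline satisfying a rank condition, which is generic given at least $d$ follow-up examinations, the minimax rate for the linear predictors is
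$n^{-r/(2r+1)}+\min\{n^{-1/(2d)},(nw^2)^{-1/2}\}$,
where $r>1/2$ describes the eigenvalue decay of the functional model. When $w=0$ and the baselines are known only to lie between two positive constants, the rate is $n^{-r/(2r+1)}$ if $d=1$ and is slower than every power of $n$ if $d\ge2$. For two competing risks, and for the reversible two-state model, it equals $\exp[-\{1+o(1)\}(\log n\log\log n)^{1/2}]$.
\end{abstract}

\section{Introduction}
Longitudinal studies of chronic disease record the state of each subject at a few examinations, so every transition is interval-censored. In the Alzheimer's Disease Neuroimaging Initiative, the states are normal cognition, mild cognitive impairment and Alzheimer's disease. \citet{XS} related the onset of the last two to cortical thickness through a functional Cox model. They fitted the two endpoints separately and proposed a joint multistate analysis as a route to more efficient inference. Examinations in such studies follow a protocol, and therefore cluster around a few common times. For a single event this causes no difficulty, because only the increments of the cumulative baseline hazard between examinations enter the likelihood \citep{PG}. With several transitions, the likelihood also depends on the order in which the baseline intensities accumulate while nobody is examined. The question is how much this unobserved timing costs in estimating the covariate effects.

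Regression for a single interval-censored event is well developed \citep{Huang,Zeng}, as is the functional Cox model under right censoring \citep{Qu,Hao}. For multistate data, \citet{KL} studied time-homogeneous Markov models. \citet{Gu} allowed arbitrary baselines and established root-$n$ efficient estimation, assuming that the graph has no cycles and that the examination times have smooth densities whose supports cover the study period. \citet{Qi} recently developed a semiparametric multistate model with functional covariates. For examination times on a grid, \citet{MH} and \citet{Tang} studied distribution functions without covariates. \citet{An} observed that the proportional hazards model for grouped competing risks is not identified when its baselines are nonparametric, and concluded that a functional form must be imposed.

To our knowledge, the attainable accuracy for the regression effects under a common schedule has not been determined, even for two competing risks. There are three difficulties. First, the transition probabilities are ordered products of noncommuting matrices, so the nuisance parameter remains infinite-dimensional although there are finitely many examination times. Second, the hardest cases have small and nearly equal effects, and they are not described by the information at a fixed parameter value. Third, the effects must be separated through high-order features of the data. These have to be estimated at essentially the root-$n$ rate, although the coefficient functions cannot be.

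In this article, we determine the minimax rate for every finite transition graph, locally around any baseline that satisfies a rank condition. Besides the usual rate of functional regression, it contains the term $\min\{n^{-1/(2d)},(nw^2)^{-1/2}\}$, where $d$ is read off the graph and $w$ is the half-width of the examination window. For exact schedules and baselines that are only bounded above and away from zero, we show that a polynomial rate is possible if and only if the graph has neither competing transitions nor cycles. For the two smallest graphs that fail this criterion, we find the exact subpolynomial rate on the logarithmic scale. The lower bounds rest on a matching theorem: locally, and to any finite order, the baselines can conceal everything except certain determinants. The upper bounds require continuous covariates, all non-absorbing states to be represented at entry, and a known law of the entry data. The lower bounds need none of these.

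Section \ref{sec:model} describes the model, and Section \ref{sec:est} constructs the estimators. Section \ref{sec:theory} states the matching theorem and the minimax rates. Section \ref{sec:disc} discusses consequences and limitations. The proofs are in the Supplementary Material appended below.

\section{Data, Model and Likelihood}\label{sec:model}
Let $Y(t)$, $0\le t\le\tau$, move on a finite set of states, and let $\cE$ be the nonempty set of possible transitions $e=(i,j)$, $i\ne j$. Let $X$ be a $p$-vector of covariates and $Z$ a functional covariate on a compact domain $\mathcal S$, both measured at entry. Given $(X,Z)$, the process is Markov, and transition $e$ has intensity
\[
\lambda_e(t)\exp(\eta_e),\qquad \eta_e=\alpha_e^\top X+\int_{\mathcal S}\beta_e(s)Z(s)\,\dd s .
\]
Each $\beta_e$ belongs to a reproducing kernel Hilbert space $\mathcal H$. Write $\Lambda_e(t)=\int_0^t\lambda_e$.

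The schedule is $0=t_0<t_1<\cdots<t_M<\tau$. Examinations take place at $U_0=0$ and $U_k=t_k+wV_k$, where the $V_k$ are independent, uniform on $[-1,1]$, and independent of $(X,Z,Y)$. The half-width $w\ge0$ may depend on $n$. It is always smaller than $\tau-t_M$ and $\min_k(t_k-t_{k-1})/4$. We observe $n$ independent copies of $\{X,Z,(U_k,Y(U_k))_{k=0}^M\}$.

Let $G_e=G_{ij}$ be the matrix with $1$ in position $(i,j)$, $-1$ in position $(i,i)$, and zeros elsewhere. The transition matrix $P(s,t;\eta,\lambda)$ solves $\partial_tP=P\sum_e\lambda_e(t)\exp(\eta_e)G_e$ with $P(s,s)=I$. Thus
\begin{equation}\label{eq:series}
P(s,t;\eta,\lambda)=I+\sum_{l\ge1}\sum_{e_1,\ldots,e_l}\exp(\eta_{e_1}+\cdots+\eta_{e_l})\,G_{e_1}\cdots G_{e_l}
\int_{s<s_1<\cdots<s_l<t}\prod_{j=1}^l\lambda_{e_j}(s_j)\,\dd s_j ,
\end{equation}
which also defines $P$ for complex $\eta$ and signed $\lambda$. The likelihood of one subject is the product over $k$ of the $\{Y(U_{k-1}),Y(U_k)\}$ entries of $P(U_{k-1},U_k;\eta,\lambda)$.

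Two states belong to the same communicating class if each can be reached from the other; a class may be a single state. For a class $\cC$, let $\cE_\cC$ contain all transitions that start in $\cC$, whether or not they leave it, and define
\[
d=\max_\cC|\cE_\cC| .
\]
Let $\det_\cC$ and $\operatorname{tr}_\cC$ denote the determinant and trace of the diagonal block indexed by $\cC$. Because $P$ is block triangular, Liouville's formula gives
\begin{equation}\label{eq:liou}
-\log{\det}_\cC P(s,t;\eta,\lambda)=\sum_{e\in\cE_\cC}\{\Lambda_e(t)-\Lambda_e(s)\}\exp(\eta_e).
\end{equation}
This quantity does not depend on the timing within $(s,t)$. The identity is classical in the embedding problem for Markov chains \citep{Goodman}.

\begin{example}
We have $d=1$ if and only if there is no cycle and no state has two exits. The chain from normal cognition through impairment to Alzheimer's disease has $d=1$. Allowing reversion from impairment to normal cognition gives $d=3$. The illness--death model has $d=2$. In a competing risks model, $d$ is the number of causes.
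\end{example}

Let $\cT$ be the space of random variables $\alpha^\top X+\int\beta Z$ with $(\alpha,\beta)\in\R^p\times\mathcal H$. Let $\cT_B$ be the subset with $|\alpha|^2+\|\beta\|_{\mathcal H}^2\le B^2$, for a fixed $B>0$. We write $\|\cdot\|$ for the $L_2$-norm over a new draw of the covariates. Fix $0<c_-<c_+$ and continuously differentiable functions $\lambda_e^0$ with values in $(c_-,c_+)$. The global and local classes of baselines are
\[
\cL=\{\lambda\text{ measurable}:c_-\le\lambda_e\le c_+\text{ for all }e\},\qquad
\cL_\epsilon=\{\lambda:\max_e\|\lambda_e-\lambda_e^0\|_{C^1}\le\epsilon\},
\]
where $\epsilon>0$ is fixed and small enough that $\cL_\epsilon\subset\cL$. For either class $\mathcal M$, the minimax risk is
\[
R_n(\mathcal M,w)=\inf_{\widehat\eta}\ \sup_{\eta\in\cT_B^{\cE},\,\lambda\in\mathcal M}E\Big(\max_e\|\widehat\eta_e-\eta_e\|\Big).
\]
The law of $\{X,Z,Y(0)\}$ is held fixed, and estimators may depend on it. We write $\rho_n=n^{-r/(2r+1)}$, where $r$ is the decay exponent in Condition \ref{c:cov} below.

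\section{Estimation Procedure}\label{sec:est}
\subsection{Pilot Estimator and Reduction to Finite Dimension}
Split the sample into two halves. Let $\mathbf p(\eta,\lambda)$ be the vector of probabilities of all sequences $\{Y(U_1),\ldots,Y(U_M)\}$ from each non-absorbing initial state, averaged over $V_1,\ldots,V_M$. Take a smallest subset of the parameter space that is a $\rho_n$-net for the distance $\|\mathbf p(\eta,\lambda)-\mathbf p(\eta',\lambda')\|$. The pilot estimator $(\widetilde\eta,\widetilde\lambda)$ maximizes over this net the likelihood of the first half based on $\mathbf p$.

The pilot may attribute effects to the wrong transitions, so we retain only its span $\cV=\operatorname{span}\{\widetilde\eta_e:e\in\cE\}$. Let $\xi=(\xi_1,\ldots,\xi_q)^\top$ be an orthonormal basis of $\cV$, and write
\[
\eta_e=u_e^\top\xi+\zeta_e,\qquad \zeta_e\perp\cV .
\]
Then $|u_e|\le B'=\sup_{\eta\in\cT_B}\|\eta\|$. Let $u$ be the matrix with rows $u_e^\top$. We estimate $u$ from the second half and set $\widehat\eta_e=\widehat u_e^\top\xi$, or $\widehat\eta_e=0$ if $q=0$. Estimating a subspace first and moments second is a strategy used for Gaussian mixtures by \citet{Doss}.

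\subsection{Transition Matrices on the Estimated Span}
Let $\cQ=[-c_0,c_0]^q$, with $c_0$ as in Condition \ref{c:cont}. We next estimate
\[
\Gamma_k(y,v)=P(0,t_k+wv;uy,\lambda),\qquad (y,v)\in\cQ\times[-1,1].
\]
Lemma \ref{l:weight} constructs a weight $\omega=\omega(X,Z)$ such that
\begin{equation}\label{eq:weight}
E\{\omega g(\xi)\}=\int g,\qquad E\{\omega g(\xi)\zeta\}=0,\qquad E\{\omega^2g(\xi)^2\}\le C\int g^2
\end{equation}
for all bounded measurable $g$ vanishing outside $\cQ$ and all $\zeta\in\cT$ orthogonal to $\cV$. This Riesz representer removes the first-order effect of the $\zeta_e$, as in debiased estimation \citep{CNS}.

Put $\pi_i=\mathrm{pr}\{Y(0)=i\mid X,Z\}$. Let $S_k$ be the matrix with $(i,j)$ entry $1\{Y(0)=i,Y(U_k)=j\}/\pi_i$ for non-absorbing $i$, and $1\{i=j\}$ for absorbing $i$. With $\mathbb P_n$ the empirical measure of the second half, set
\[
\widehat\Gamma_k(y,v)=\sum_\phi 2\,\mathbb P_n\{\omega\,\phi(\xi,V_k)S_k\}\,\phi(y,v).
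\]
Here $\phi$ runs over the orthonormal products of Legendre polynomials on $\cQ\times[-1,1]$, extended by zero, of degree at most $\lceil\log n\rceil$ in each $y_j$ and at most $N$ in $v$. We take $N=\lceil n^{1/5}\rceil$ if $w>0$ and $N=0$ if $w=0$.

\subsection{Determinant and Derivative Estimators}
Let $\psi(v)=1-v^2$. By \eqref{eq:liou} and the forward equation,
\begin{align*}
D_{\cC k}(y)&\equiv-\frac12\int_{-1}^1\log{\det}_\cC\Gamma_k\,\dd v=\sum_{e\in\cE_\cC}A_{ke}\exp(u_e^\top y),& A_{ke}&=E\{\Lambda_e(U_k)\},\\
H(y)&\equiv\int_{-1}^1\psi\,\Gamma_1^{-1}\partial_v\Gamma_1\,\dd v=w\sum_{e}b_e\exp(u_e^\top y)G_e,& b_e&=\int_{-1}^1\psi(v)\lambda_e(t_1+wv)\,\dd v .
\end{align*}
Define $\widehat D_{\cC k}$ and $\widehat H$ by substituting $\widehat\Gamma_k$ for $\Gamma_k$. In doing so, replace $\log\det_\cC$ and the inverse by smooth compactly supported functions that agree with them near the closure of the set of possible values of $\Gamma_k$.

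Let $|f|_*=\max_{|\gamma|\le N_0}|\int_\cQ y^\gamma f(y)\,\dd y|$, where $\gamma$ is a multi-index and $N_0$ is the constant in Lemma \ref{l:exp}. The \emph{determinant estimator} fits the displayed form of $D_{\cC k}$ to $\widehat D_{\cC k}$ in the distance $\max_{\cC,k}|\cdot|_*$. The \emph{derivative estimator} fits the displayed form of $H$ to $\widehat H$ in the distance $|\cdot|_*$. Each minimization is carried out to within $1/n$, over $|u_e|\le B'$ and the values of $A$ or $b$ allowed by the baseline class. We use the derivative estimator when $(nw^2)^{-1/2}<n^{-1/(2d)}$, and the determinant estimator otherwise.

\section{Theoretical Results}\label{sec:theory}
\subsection{What the Baselines Can Conceal}
Consider two competing causes on which a covariate has the same positive effect. High-risk subjects tend to fail early between two examinations. If the first cause is more common early, the covariate appears to favour that cause. Timing can therefore imitate a difference between effects. The following theorem shows how far the imitation goes.

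\begin{theorem}\label{t:match}
Fix $\cI=[t_{k-1},t_k]$, an integer $m\ge1$ and $\epsilon>0$, and put $A_e=\int_\cI\lambda_e^0$. There is $\delta_0>0$ with the following property. Suppose that $\vartheta,\vartheta'\in\R^\cE$ are within $\delta_0$ of $\mathbf 1=(1,\ldots,1)$, that $A'$ is within $\delta_0$ of $A$, and that
\begin{equation}\label{eq:mom}
\sum_{e\in\cE_\cC}A_e\vartheta_e^{\,j}=\sum_{e\in\cE_\cC}A_e'(\vartheta_e')^j\qquad(j=0,\ldots,m-1)
\end{equation}
for every class $\cC$. Then there are $\lambda,\lambda'\in\cL_\epsilon$, with integrals $A$ and $A'$ over $\cI$, such that
\[
P(t_{k-1},t_k;y\vartheta,\lambda)-P(t_{k-1},t_k;y\vartheta',\lambda')=O(|y|^m)\qquad(y\to0).
\]
Both $\lambda-\lambda^0$ and $\lambda'-\lambda^0$ are infinitely differentiable and supported in the middle half of $\cI$.
\end{theorem}

By \eqref{eq:liou}, the equations \eqref{eq:mom} are also necessary for the conclusion. Near a common effect, the block determinants are thus the only finite-order constraints that a change of timing cannot remove. The proof treats the intensities as controls, a viewpoint that goes back to \citet{Goodman} and \citet{Johansen}. It uses the idea that nonsingular controls are generic \citep{Sontag}.

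\subsection{Regularity Conditions}
\begin{condition}\label{c:cov}
The covariates have mean zero, $|X|$ and $\|Z\|_{L_2(\mathcal S)}$ are bounded, and the kernel of $\mathcal H$ is bounded. The positive eigenvalues of the quadratic form $E(\alpha^\top X+\int\beta Z)^2$ on $\R^p\times\mathcal H$ satisfy $\mu_j\asymp j^{-2r}$ $(j\ge1)$ for some $r>1/2$.
\end{condition}

\begin{condition}\label{c:entry}
For every non-absorbing state $i$, the probability $\pi_i$ is bounded away from zero.
\end{condition}

\begin{condition}\label{c:cont}
There are $c_0,C_0>0$ such that $E(\zeta^4)\le C_0\|\zeta\|^4$ for all $\zeta\in\cT$, and such that the joint law of any $q\le2|\cE|$ orthonormal elements of $\cT$ is at least $c_0$ times Lebesgue measure on $[-c_0,c_0]^q$.
\end{condition}

\begin{condition}\label{c:rank}
For every class with $\cE_\cC\neq\emptyset$, the $M\times|\cE_\cC|$ matrix $\{\Lambda^0_e(t_k)\}$ has full column rank.
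\end{condition}

Condition \ref{c:cov} is the usual decay assumption, under which $\rho_n$ is the familiar rate of functional regression \citep{Qu}. It requires no alignment between the kernel and the covariance of $Z$. Condition \ref{c:entry} parallels Condition 3 of \citet{Gu}. Condition \ref{c:cont} holds when the finite-dimensional projections of $(X,Z)$ are log-concave \citep[Section 5]{LV}, for example when the components of $X$ and the principal component scores of $Z$ are independent and uniform. It excludes discrete covariates. Condition \ref{c:rank} requires $M\ge d$, and it then holds for an open dense set of baselines $\lambda^0$.

\subsection{Minimax Rates}
The constants below do not depend on $n$ or $w$, and $n$ is sufficiently large. We interpret $(nw^2)^{-1/2}$ as $\infty$ when $w=0$.

\begin{theorem}\label{t:local}
Under Conditions \ref{c:cov}--\ref{c:rank}, there are $\epsilon_0,w_0>0$ such that, for each $\epsilon\in(0,\epsilon_0]$ and uniformly in $w\in[0,w_0]$,
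\[
R_n(\cL_\epsilon,w)\asymp n^{-r/(2r+1)}+\min\big\{n^{-1/(2d)},(nw^2)^{-1/2}\big\}.
\]
The estimator of Section \ref{sec:est} attains this rate, and the lower bound needs only Condition \ref{c:cov}. For each fixed $\kappa>0$, the determinant estimator has risk $O(\rho_n)$ uniformly over the parameters with $\|\eta_e-\eta_f\|\ge\kappa$ for all distinct $e,f$ that start in the same class.
\end{theorem}

For an exact schedule, the local rate is therefore $n^{-1/4}$ in the illness--death model and $n^{-1/6}$ in the Alzheimer's disease model with reversion, however smooth the coefficient functions are. The loss disappears when the effects are well separated. It also disappears when the examinations are spread sufficiently.

\begin{corollary}\label{cor:w}
In the setting of Theorem \ref{t:local} with $d\ge2$, we have $R_n(\cL_\epsilon,w_n)\asymp\rho_n$ if and only if $w_n\gtrsim n^{-1/(4r+2)}$.
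\end{corollary}

\begin{corollary}\label{cor:alpha}
Suppose that Condition \ref{c:cov} holds, that $X_1$ is nondegenerate, and that $e\in\cE_\cC$ with $|\cE_\cC|=d$. Every estimator of the single coefficient $\alpha_{e1}$ has worst-case expected error $\gtrsim\min\{n^{-1/(2d)},(nw^2)^{-1/2}\}$ in the model with baselines $\cL_\epsilon$. This holds even if all covariates other than $X_1$ are known to have no effect.
\end{corollary}

When $d\ge2$, Condition \ref{c:rank} fails at time-homogeneous baselines. There the problem is harder still.

\begin{theorem}\label{t:global}
Let $w=0$, and suppose that Condition \ref{c:cov} holds.
\begin{enumerate}
\item[(a)] If every $\lambda_e^0$ is constant in time, then $R_n(\cL_\epsilon,0)\gtrsim n^{-1/(4d-2)}$.
\item[(b)] If two transitions $e\ne f$ start in the same class and $\Lambda_e^0(t_k)=\Lambda_f^0(t_k)$ for all $k$, then $n^aR_n(\cL_\epsilon,0)\to\infty$ for every $a>0$. In particular, $n^aR_n(\cL,0)\to\infty$ for every $a>0$ whenever $d\ge2$.
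\end{enumerate}
Suppose in addition that Conditions \ref{c:entry} and \ref{c:cont} hold.
\begin{enumerate}
\item[(c)] If $d=1$, then $R_n(\cL,0)\asymp\rho_n$.
\item[(d)] For any graph, $R_n(\cL,0)\to0$ provided that $x_0=2dc_+t_1$ satisfies $\exp(x_0)-1-x_0<c_-t_1$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) characterize the graphs that admit a uniform polynomial rate. The inequality in (d) holds when the first examination is early enough, so the slow rate is not merely a failure of identification. The exponent in (a) is that of finite mixtures \citep{HK,WY}, because \eqref{eq:mom} is a moment-matching condition. Part (b) has a different cause. The determinants cannot tell which effect belongs to which transition, and the other features of the transition matrix can be matched to every finite order. Our last theorem determines how slow the resulting rate is.

\begin{theorem}\label{t:exact}
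Let $w=0$, and suppose that Conditions \ref{c:cov}--\ref{c:cont} hold. Let $\cE=\{(0,1),(0,2)\}$, the model with two competing risks, or $\cE=\{(0,1),(1,0)\}$, the reversible two-state model. Then, for every schedule,
\[
R_n(\cL,0)=\exp\big[-\{1+o(1)\}(\log n\,\log\log n)^{1/2}\big].
\]
The same formula holds for $R_n(\cL_\epsilon,0)$ when the two components of $\lambda^0$ equal the same constant.
\end{theorem}

The leading constant in the exponent depends on neither the schedule nor the kernel. In relation to \citet{An}, the theorem shows that the effects of continuous covariates can be estimated consistently without a functional form for the baselines, and it gives the worst-case price of doing so.

\section{Discussion}\label{sec:disc}
For the progressive chain that motivated \citet{XS}, a joint analysis attains the usual rate of functional regression even under an exact schedule. Adding reversion or an interval-censored competing event changes the worst-case rate, and Corollary \ref{cor:alpha} shows that this also affects an ordinary hazard ratio. Corollary \ref{cor:w} offers a remedy at the design stage: randomize the examination dates within a window, and analyse the actual dates rather than the nominal ones.

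Our estimators are designed to establish rates. They use the law of the entry data and a search over a net, and we make no claim about the penalized maximum likelihood estimator. The results do not cover exactly observed transitions, such as recorded dates of death, or time-dependent covariates. For graphs with $d\ge2$ other than those in Theorem \ref{t:exact}, we have shown that the global rate is slower than every power of $n$, but its exact form remains open.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

Constants $c,C>0$ may change from line to line and are uniform over the parameter space. We write $|\cdot|_2$ for the Lebesgue $L_2$-norm on $\cQ$ or $\cQ\times[-1,1]$. In the maximum row-sum norm, the $l$th term of \eqref{eq:series} is at most $\{2dc_+(t-s)\max_e|\exp\eta_e|\}^l/l!$. Hence $P$ is entire in $\eta$ and uniformly bounded on bounded sets. The same is true of $P^{-1}$, by \eqref{eq:liou}.

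For bounded real $\eta$, the $(i,j)$ entry of $P(U_{k-1},U_k)$ is bounded away from zero if $j=i$ or $j$ can be reached from $i$, and is zero otherwise. The Kullback--Leibler divergence between two laws of the sample is therefore at most
\begin{equation}\label{eq:KL}
Cn\sum_kE\big|P(U_{k-1},U_k;\eta,\lambda)-P(U_{k-1},U_k;\eta',\lambda')\big|^2 .
\end{equation}
We use Le Cam's two-point bound: if this divergence is at most $1/2$, the minimax risk is at least a constant times the distance between the two parameters. We also use Assouad's lemma; see \citet[Chapter 2]{Tsy} for both.

\subsection{Proof of Theorem \ref{t:match}}
\emph{Step 1: the brackets.} Let $\fg$ be the span of the $G_{il}$ with $l$ reachable from $i$, and put $G_{ii}=0$. The identity
\[
G_{ij}G_{kl}=(1\{k=j\}-1\{k=i\})(G_{il}-G_{ik})
\]
shows that $\fg$ is closed under multiplication. Its members are block triangular, so taking a diagonal block commutes with products. Let $\fn$ be the subspace of $\fg$ on which every $\operatorname{tr}_\cC$ vanishes. For distinct $i,j,l$,
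\begin{equation}\label{eq:br}
[G_{ij},G_{il}]=G_{ij}-G_{il},\qquad [G_{ij},G_{ji}]=G_{ji}-G_{ij},\qquad [G_{ij},G_{jl}]=G_{il}-G_{ij}.
\end{equation}
Up to order, these are the only noncommuting pairs. Put $\fg_1=\operatorname{span}\{G_e:e\in\cE\}$ and $\fg_{l+1}=[\fg_1,\fg_l]$. Each right-hand side in \eqref{eq:br} is an eigenvector of $[G_{ij},\cdot\,]$ with eigenvalue $\pm1$. Hence $\fg_2\subset\fg_3$, and by induction $\fg_l\subset\fg_{l+1}$ for $l\ge2$.

The third identity, applied along simple paths, shows that the $G_e$ generate $\fg$ as a Lie algebra. Thus $\sum_{l\ge2}\fg_l=[\fg,\fg]$. By the first two identities, all nonzero $G_{il}\in\fg$ with $i$ in a given class are equal modulo $[\fg,\fg]$. Since $\operatorname{tr}_\cC G_{il}=-1\{i\in\cC\}$ for $l\ne i$, and block traces vanish on brackets, $[\fg,\fg]=\fn$. Consequently $\fg_l=\fn$ for all $l\ge l_0$, for some $l_0\ge2$.

\emph{Step 2: a nonsingular baseline.} We compute with Taylor expansions in $y$, that is, over the ring $\cR=\R[y]/(y^m)$. Put $a=\exp(y)\in\cR$ and $\Phi_t=P(t_{k-1},t;y\mathbf 1,\lambda)$. Both $\Phi_t$ and its inverse belong to $I+\fg\otimes\cR$, and conjugation by $\Phi_t$ preserves block traces.

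Let $\cI'$ be the open middle half of $\cI$. Let $\mathcal K$ consist of the $h\in C_c^\infty(\cI')^\cE$ with $\int h_e=0$ for all $e$. By variation of constants, the derivative of $\Phi_{t_k}$ with respect to $\lambda$ in the direction $h$ is $(\mathsf D_\lambda h)\Phi_{t_k}$, where
\[
\mathsf D_\lambda h=\sum_e\int h_e(t)\,\Phi_t\,aG_e\,\Phi_t^{-1}\,\dd t .
\]
The map $\mathsf D_\lambda$ sends $\mathcal K$ into $\fn\otimes\cR$. We show that it is onto for some $\lambda\in\lambda^0+\mathcal K$ arbitrarily close to $\lambda^0$ in $C^1$.

Its range is finite-dimensional and hence closed. Letting $h_e$ approximate a difference of two point masses, we see that the range contains
\begin{equation}\label{eq:range}
\Phi_t\,aG_e\,\Phi_t^{-1}-\Phi_s\,aG_e\,\Phi_s^{-1}\qquad(s,t\in\cI',\ e\in\cE).
\end{equation}
Let $\mathcal G$ be the group generated by the matrices $\exp(xaG_e)$, $x\in\R$. Consider the real span of $g\,aG_e\,g^{-1}-aG_e$ over $g\in\mathcal G$ and $e\in\cE$. Take $g=\exp(x_1aG_{e_1})\cdots\exp(x_{l-1}aG_{e_{l-1}})$ and differentiate once in each $x_j$ at zero. This shows that the span contains $a^l\fg_l$ for every $l\ge2$. The elements $a^{l_0},\ldots,a^{l_0+m-1}$ span $\cR$, by the Vandermonde determinant. By Step 1, the span is therefore $\fn\otimes\cR$, and finitely many $g$ suffice to generate it.

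Fix $s\in\cI'$. Replace $\lambda^0$, on a compact subinterval of $\cI'$ starting at $s$, by a signed piecewise constant function for which $\Phi_s^{-1}\Phi_t$ passes through each of these finitely many $g$. Use the last piece to restore the integrals $A_e$. By \eqref{eq:range}, $\mathsf D_\lambda$ is onto at this signed function. Choose $h_1,\ldots,h_L\in\mathcal K$ whose images form a basis.

The determinant of $(\mathsf D_\lambda h_j)_{j\le L}$ in a fixed basis of $\fn\otimes\cR$ is continuous in $\lambda\in L_1$. It is therefore nonzero at $\lambda^0+h$ for some $h\in\mathcal K$. Along $\lambda^0+xh$ it is an entire function of $x$, so it is nonzero for all small $x\ne0$. Fix such a $\lambda=\lambda^0+xh\in\cL_{\epsilon/2}$.

\emph{Step 3: matching.} Take $\chi\in C_c^\infty(\cI')$ with $\int\chi=1$, and set
\[
\lambda'=\lambda+(A'-A)\chi+\sum_{j=1}^Lz_jh_j,\qquad
\Psi=\log\big\{P(t_{k-1},t_k;y\vartheta',\lambda')P(t_{k-1},t_k;y\vartheta,\lambda)^{-1}\big\}.
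\]
Near $(\vartheta,\vartheta',A',z)=(\mathbf 1,\mathbf 1,A,0)$, the logarithmic series defines $\Psi$ as a smooth map into $\fg\otimes\cR$ that vanishes at this point. Let $\Pi_{\fn}$ be a linear projection of $\fg\otimes\cR$ onto $\fn\otimes\cR$. By Step 2, the derivative of $\Pi_\fn\Psi$ in $z$ is invertible there. The implicit function theorem gives a continuous solution $z(\vartheta,\vartheta',A')$ of $\Pi_\fn\Psi=0$, vanishing at $(\mathbf 1,\mathbf 1,A)$. For small $\delta_0$, the resulting $\lambda'$ lies in $\cL_\epsilon$. By \eqref{eq:liou},
\[
\operatorname{tr}_\cC\Psi=\sum_{e\in\cE_\cC}\{A_e\exp(\vartheta_ey)-A_e'\exp(\vartheta_e'y)\},
\]
which is zero in $\cR$ under \eqref{eq:mom}. Thus $\Psi=\Pi_\fn\Psi=0$, which is the assertion. \qed

\subsection{Lower Bounds in Theorems \ref{t:local} and \ref{t:global}, and Corollary \ref{cor:alpha}}\label{s:lower}
Let $\xi_j\in\cT$ be the orthonormal variables corresponding to the eigenvalues $\mu_j$, and let $L=\lceil n^{1/(2r+1)}\rceil$. Fix $\lambda=\lambda^0$. Let one predictor be $cn^{-1/2}\sum_{j\le L}\pm\xi_j$, and let the others be zero. For small $c$ these predictors lie in $\cT_B$, because $n^{-1}\sum_{j\le L}\mu_j^{-1}=O(1)$. Changing one sign gives divergence $O(c^2)$ by \eqref{eq:KL}. By Assouad's lemma, every estimator gets a fixed fraction of the signs wrong in expectation. Hence the risk is $\gtrsim(L/n)^{1/2}\asymp\rho_n$.

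For the other bounds, suppose that we have fixed vectors $\vartheta\ne\vartheta'$ to which Theorem \ref{t:match} applies, with the same $m$, on each of the $M$ intervals. The perturbations have disjoint supports, so they combine into $\lambda,\lambda'\in\cL_\epsilon$. Fix $\eta^*\ne0$ with $2\eta^*\in\cT_B$, and compare
\[
(\sigma\eta^*\vartheta,\lambda)\quad\text{with}\quad(\sigma\eta^*\vartheta',\lambda'),\qquad 0<\sigma\le1 .
\]
With $P(s,t)=P(t,s)^{-1}$ for $s>t$, we have
\[
P(U_{k-1},U_k)=P(U_{k-1},t_{k-1})P(t_{k-1},t_k)P(t_k,U_k).
\]
The middle factors differ by $O(\sigma^m)$. The outer factors differ by $O(w\sigma)$, since $\lambda=\lambda'$ in the examination windows. Thus \eqref{eq:KL} is $O\{n(\sigma^{2m}+w^2\sigma^2)\}$, while the predictors are at distance $\asymp\sigma$. The two-point bound gives
\[
R_n(\cL_\epsilon,w)\gtrsim\min\{n^{-1/(2m)},(nw^2)^{-1/2}\}.
\]
It remains to solve \eqref{eq:mom} within distance $\delta_0$. We change only the coordinates in one set $\cE_\cC$, and we first fix $\vartheta$ within $\delta_0/2$ of $\mathbf 1$ with distinct coordinates.

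For Theorem \ref{t:local}, take $m=|\cE_\cC|=d$. Obtain $\vartheta'$ by slightly moving any one coordinate $e\in\cE_\cC$. Then \eqref{eq:mom} is a nonsingular Vandermonde system for $A'$, and its solution tends to $A$ as $\vartheta'\to\vartheta$. Taking $\eta^*$ proportional to $X_1$ also proves Corollary \ref{cor:alpha}.

For Theorem \ref{t:global}(a), take $|\cE_\cC|=d$ and $m=2d-1$. The map $(b,\vartheta)\mapsto(\sum_{e\in\cE_\cC}b_e\vartheta_e^j)_{j=0}^{2d-1}$ is locally invertible at $(\lambda^0,\vartheta)$, since its Jacobian is a confluent Vandermonde matrix with rescaled columns. A small change in only the last moment gives a nearby point $(b',\vartheta')$. Here $\vartheta'\ne\vartheta$, for otherwise the first $d$ moments would force $b'=\lambda^0$. Take $A'=(t_k-t_{k-1})b'$ on the $k$th interval.

For Theorem \ref{t:global}(b), obtain $\vartheta'$ by exchanging coordinates $e$ and $f$, and take $A'=A$. Since $A_e=A_f$, the equations \eqref{eq:mom} hold for every $j$. The construction thus applies for each $m$, so $R_n(\cL_\epsilon,0)\ge c_mn^{-1/(2m)}$ with $c_m>0$. For the last assertion of (b), let all $\lambda_e^0$ equal one constant. \qed

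\subsection{Upper Bound in Theorem \ref{t:local}}
Conditions \ref{c:cov}--\ref{c:cont} are assumed from now on. Write $\bar P(\eta,\lambda)$ for the collection of matrices $P(0,U_k;\eta,\lambda)$, $k=1,\ldots,M$, each averaged over $V_k$.

\begin{lemma}\label{l:pilot}
For either baseline class, with probability at least $1-2\exp(-cn\rho_n^2)$,
\begin{equation}\label{eq:pilot}
\|\bar P(\eta,\lambda)-\bar P(\widetilde\eta,\widetilde\lambda)\|\le C\rho_n .
\end{equation}
If Condition \ref{c:rank} holds, $\lambda\in\cL_\epsilon$, and $\epsilon_0,w_0$ are small, then \eqref{eq:pilot} implies $\max_e\|\zeta_e\|\le C\rho_n$.
\end{lemma}

\begin{proof}
The set $\cT_B$ is an ellipsoid with semi-axes $\asymp j^{-r}$. Its metric entropy at scale $c\rho_n$ is $O(\rho_n^{-1/r})=O(n\rho_n^2)$, and $\mathbf p$ is Lipschitz in $\eta$. By \eqref{eq:series}, $\mathbf p(\cdot,\lambda)$ is within $1/n$ of a polynomial in the $\exp(\eta_e)$ of degree $O(\log n)$ with bounded coefficients. Rounding these coefficients shows that the baselines contribute entropy $O\{(\log n)^{|\cE|+1}\}$. The net therefore has at most $\exp(Cn\rho_n^2)$ points.

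The nonzero entries of $\mathbf p$ are bounded below. For a parameter at distance $x$ from the truth, the loglikelihood ratio of one subject is thus bounded and has variance $O(x^2)$. By Condition \ref{c:entry}, its mean lies between $-Cx^2$ and $-cx^2$. By Bernstein's inequality, the net point nearest the truth has average loglikelihood ratio at least $-C\rho_n^2$, except with probability $\exp(-cn\rho_n^2)$. A point with $x\ge C'\rho_n$ reaches this level with probability at most $\exp(-cnx^2)$ if $C'$ is large. A union bound and marginalization give \eqref{eq:pilot}.

By \eqref{eq:liou} and Condition \ref{c:rank}, the Jacobian of $x\mapsto\bar P(x,\lambda)$ is injective at $x=0$, $\lambda=\lambda^0$, $w=0$. It is continuous in $(x,\lambda,w)$. Hence, for small $\epsilon_0$ and $w_0$,
\[
|\bar P(x,\lambda)-\bar P(x',\lambda)|\ge c|x-x'|
\]
on a fixed ball around zero in $\R^\cE$. Extend $\xi$ to an orthonormal basis $(\xi,\xi')$ of the span of all $\eta_e$ and $\widetilde\eta_e$. Write $\eta=u\xi+u'\xi'$ and $\widetilde\eta=\widetilde u\xi$. On a small fixed cube centred at zero, Condition \ref{c:cont} and \eqref{eq:pilot} give
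\[
\iint|\bar P(uy+u'y',\lambda)-\bar P(\widetilde uy,\widetilde\lambda)|^2\,\dd y\,\dd y'\le C\rho_n^2 .
\]
The same holds with $y'$ replaced by $-y'$. The triangle inequality then gives $\iint|u'y'|^2\le C\rho_n^2$, so $|u'|\le C\rho_n$.
\end{proof}

\begin{lemma}\label{l:weight}
There is a weight $\omega$ satisfying \eqref{eq:weight}, with $C$ independent of $\cV$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ consist of the finite sums $s=g_0(\xi)+\sum_{j\ge1}g_j(\xi)\zeta_j$, where the $g_j$ are simple functions and the $\zeta_j\in\cT$ are orthogonal to $\cV$. On a cell $K$ of a common partition, $s=b+\zeta$ for a constant $b$ and some $\zeta\perp\cV$. Condition \ref{c:cont}, applied to $(\xi,\zeta/\|\zeta\|)$ or to $\xi$ if $\zeta=0$, gives
\[
E[(b+\zeta)^21\{\xi\in K\}]\ge cb^2\operatorname{vol}(K\cap\cQ).
\]
Summing over cells yields $|g_0|_2\le C\|s\|$. Thus $s\mapsto\int_\cQ g_0$ is a well-defined bounded linear functional. Let $\omega$ be its Riesz representer in the closure of $\mathcal W$.

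The two identities in \eqref{eq:weight} hold for simple $g$. For such $g$, the product $\omega g(\xi)$ lies in the closure of $\mathcal W$, and
\[
|E\{\omega g(\xi)s\}|=\Big|\int_\cQ gg_0\Big|\le C|g|_2\|s\|\qquad(s\in\mathcal W).
\]
This proves the inequality. Uniform approximation extends all three statements to bounded $g$.
\end{proof}

\begin{lemma}\label{l:second}
Condition on the first half of the sample, and suppose that $\max_e\|\zeta_e\|\le Cn^{-1/4}$. If $w=0$ and $\lambda\in\cL$, then $E|\widehat\Gamma_k-\Gamma_k|_2^2\le C(\log n)^q/n$. For any $w$ and $\lambda\in\cL_\epsilon$,
\[
E|\widehat D_{\cC k}-D_{\cC k}|_*+E|\widehat H-H|_*\le Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
The conditional mean of $S_k$ given $(X,Z,V_k)$ is $P(0,U_k;u\xi+\zeta,\lambda)$. Expand it around $u\xi$ on $\{\xi\in\cQ\}$. After weighting, the linear term has mean zero by \eqref{eq:weight}. The remainder is $O(|\zeta|^2)$, which has $L_2$-norm $O(n^{-1/2})$ by Condition \ref{c:cont}. The last part of \eqref{eq:weight} then bounds both the bias and the variance, so for every bounded $g$ supported on $\cQ\times[-1,1]$,
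\begin{equation}\label{eq:lin}
E\Big|2\,\mathbb P_n\{\omega g(\xi,V_k)S_k\}-\iint g\Gamma_k\Big|^2\le C|g|_2^2/n .
\end{equation}
Let $\Pi$ be the projection onto the span of the $\phi$, and put $\Xi=\widehat\Gamma_k-\Gamma_k$. For functions that are entire in $y$ and uniformly bounded on each bounded set, Cauchy's estimates make the truncation error in $y$ of order $O(1/n)$. Together with \eqref{eq:lin}, this proves the first claim.

Let $w>0$. The Legendre polynomials in $v$ are eigenfunctions of $-\partial_v\psi\partial_v$ with eigenvalues $j(j+1)$. Since $\Gamma_k$ has two bounded derivatives in $v$, Parseval's identity gives
\[
|\Gamma_k-\Pi\Gamma_k|_2\le CN^{-2},\qquad |\psi^{1/2}\partial_v(\Gamma_k-\Pi\Gamma_k)|_2\le CN^{-1}.
\]
It also gives $|\psi^{1/2}\partial_vf|_2\le(N+1)|f|_2$ on the range of $\Pi$. Summing \eqref{eq:lin} over the basis, we obtain
\begin{equation}\label{eq:quad}
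E|\Xi|_2^2\le Cn^{-4/5}(\log n)^q,\qquad E|\psi^{1/2}\partial_v\Xi|_2^2\le Cn^{-2/5}(\log n)^q .
\end{equation}
Suppose that $g$ is entire in $y$ and Lipschitz in $v$, with uniform bounds. Then $|g-\Pi g|_2\le C/N$. The integral $\iint g\Xi$ equals the error in \eqref{eq:lin} for $\Pi g$, minus $\iint(g-\Pi g)(\Gamma_k-\Pi\Gamma_k)=O(N^{-3})$. Hence
\begin{equation}\label{eq:lin2}
E\Big|\iint g\Xi\Big|\le Cn^{-1/2}.
\end{equation}
When $w=0$, both \eqref{eq:quad} and \eqref{eq:lin2} hold because $|\Gamma_k-\Pi\Gamma_k|_2=O(1/n)$ and $\partial_v\Xi=0$.

By Taylor's theorem, $\int y^\gamma(\widehat D_{\cC k}-D_{\cC k})$ is a sum of terms of the form \eqref{eq:lin2} and a remainder $O(|\Xi|_2^2)$. The integrand of $\widehat H-H$ is
\[
\psi\big\{\Gamma_1^{-1}\partial_v\Xi-\Gamma_1^{-1}\Xi\,\Gamma_1^{-1}\partial_v\Gamma_1+O(|\Xi||\partial_v\Xi|+|\Xi|^2)\big\}.
\]
Integrate the first term by parts, using $\psi(\pm1)=0$. Both linear terms then have the form \eqref{eq:lin2}. By \eqref{eq:quad} and the Cauchy--Schwarz inequality, the remainders have expectation $O\{n^{-3/5}(\log n)^q\}$.
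\end{proof}

\begin{lemma}\label{l:exp}
There are $N_0$ and $C$ such that every $f(y)=\sum_{j=1}^{2d}b_j\exp(x_j^\top y)$, with $b_j\in\R$, $x_j\in\R^q$, $|x_j|\le B'$ and $q\le2|\cE|$, satisfies $\max_{|\gamma|\le2d}|\sum_jb_jx_j^\gamma|\le C|f|_*$.
\end{lemma}

\begin{proof}
The left side is $\max_{|\gamma|\le2d}|\partial^\gamma f(0)|$, which we normalize to one. On each complex line through zero, $f$ solves a monic linear differential equation of order $2d$ with bounded coefficients and bounded initial values. The normalized functions are thus locally uniformly bounded on $\mathbb C^q$. By Montel's theorem their closure is compact, and it does not contain zero. Every nonzero entire function has a nonzero moment on $\cQ$. By compactness, the largest modulus among finitely many moments is bounded away from zero.
\end{proof}

\begin{lemma}\label{l:label}
Suppose that Condition \ref{c:rank} holds and that $A,A'$ are sufficiently close to $\{\Lambda_e^0(t_k)\}$. If $|u_e|,|u_e'|\le B'$ and
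\[
\max_k\Big|\sum_{e\in\cE_\cC}\{A_{ke}\exp(u_e^\top y)-A'_{ke}\exp(u_e'^\top y)\}\Big|_*\le\nu ,
\]
then $|u_e-u_e'|^d\le C\nu$ and $\prod_{f\in\cE_\cC}|u_e-u_f'|\le C\nu$ for every $e\in\cE_\cC$.
\end{lemma}

\begin{proof}
Let $l=|\cE_\cC|$, and restrict $A,A'$ to the columns in $\cE_\cC$. Put $T=(A^\top A)^{-1}A^\top A'$. We may assume that $T-I$ has row-sum norm at most $1/4$. For a polynomial $g$ of degree at most $l$ with coefficients bounded by $K$, Lemma \ref{l:exp} gives
\begin{equation}\label{eq:T}
g(u_e)=\sum_fT_{ef}\,g(u_f')+O(K\nu)\qquad(e\in\cE_\cC).
\end{equation}
The second claim follows from $g(x)=\prod_fv_f^\top(x-u_f')$, with $v_f$ a unit vector along $u_e-u_f'$.

For the first claim, let $\Delta=|u_e-u_e'|>0$. Let $x_f,x_f'\in\R$ be the coordinates of $u_f,u_f'$ in the direction of $u_e-u_e'$, and put $h(x)=\prod_f(x-x_f')$. By \eqref{eq:T}, $h(x_f)=O(\nu)$ for all $f$. There is a circle in $\mathbb C$ centred at $x_e'$, of radius less than $\Delta$, at distance at least $\Delta/(4l)$ from all $2l$ points $x_f,x_f'$. Integrating over this circle, define
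\[
g(x)=\frac1{2\pi\mathrm i}\oint\frac{h(z)-h(x)}{(z-x)h(z)}\,\dd z .
\]
This is a polynomial of degree less than $l$ with coefficients $O(\Delta^{1-l})$. At each of the $2l$ points,
\[
g(x)=1\{x\text{ is inside the circle}\}+O\{|h(x)|\Delta^{-l}\}.
\]
Thus $g(x_f')\in\{0,1\}$, $g(x_e')=1$ and $g(x_e)=O(\nu\Delta^{-l})$. Equation \eqref{eq:T} now gives $3/4\le C\nu\Delta^{-l}$. Since $\Delta$ is bounded and $l\le d$, the claim follows.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{t:local}]
The loss is bounded, so the exceptional event in Lemma \ref{l:pilot} contributes $o(\rho_n)$. Outside it, $\|\widehat\eta_e-\eta_e\|\le|\widehat u_e-u_e|+C\rho_n$. Lemma \ref{l:second} applies because $r>1/2$. For either estimator, the distance $\nu$ between the fitted and true functions is at most twice the estimation error plus $1/n$, so $E\nu\le Cn^{-1/2}$.

For the determinant estimator, Lemma \ref{l:label} applies when $\epsilon_0$ and $w_0$ are small. Jensen's inequality then gives $E|\widehat u_e-u_e|\le Cn^{-1/(2d)}$. For the derivative estimator, the entry of $H$ in position $e$ is $wb_e\exp(u_e^\top y)$, with $b_e$ bounded below. Lemma \ref{l:exp}, with $|\gamma|\le1$, gives $|\widehat u_e-u_e|\le C\nu/w$. This proves the upper bound, and Corollary \ref{cor:w} follows because $\rho_n=o(n^{-1/4})$.

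Under the separation assumption, $|u_e-u_f|\ge\kappa/2$ for large $n$. If $\nu$ is below a small constant, the first claim of Lemma \ref{l:label} gives $|u_e-\widehat u_f|\ge\kappa/4$ for $f\ne e$. The second then gives $|u_e-\widehat u_e|\le C\nu$. For larger $\nu$ this inequality is trivial. The risk is therefore $O(\rho_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:global}(c) and (d)}
We use the pilot estimator itself. Express $\eta$ and $\widetilde\eta$ in an orthonormal basis of their joint span, with coefficient matrices $u$ and $u'$, and write $\lambda'=\widetilde\lambda$. By \eqref{eq:pilot} and Condition \ref{c:cont},
\begin{equation}\label{eq:close}
|P(0,t_1;uy,\lambda)-P(0,t_1;u'y,\lambda')|_2\le\nu
\end{equation}
with $\nu=C\rho_n$. If $d=1$, each nonempty sum in \eqref{eq:liou} has one term. Lemma \ref{l:exp} then gives $|u_e-u_e'|\le C\rho_n$. With Section \ref{s:lower}, this proves (c).

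For (d), it suffices to show that \eqref{eq:close} with $\nu\to0$ forces $|u-u'|\to0$. Along a subsequence, the dimension is constant, $u$ and $u'$ converge, and $\lambda$ and $\lambda'$ converge weak-$*$ in $\cL$. The iterated integrals in \eqref{eq:series} converge, by induction on their order. The two limiting matrix functions agree on $\cQ$, and hence on $\mathbb C^q$.

Evaluate them at $y=\mathrm ixv$, with $x\in\R$ and $v\in\R^q$, so that every $\exp(u_e^\top y)$ has modulus one. By \eqref{eq:series}, the entry in position $e$ differs from $\Lambda_e(t_1)\exp(\mathrm ixu_e^\top v)$ by at most $\exp(x_0)-1-x_0<\Lambda_e(t_1)$. It therefore never vanishes, and its continuous argument is $xu_e^\top v+O(1)$ as $x\to\infty$. The same argument also equals $xu_e'^\top v+O(1)$. Since $v$ is arbitrary, the limits satisfy $u_e=u_e'$. \qed

\subsection{Proof of Theorem \ref{t:exact}}
Label the transitions $1$ and $2$, put $a_e=\exp(\eta_e)$, and shift an interval between examinations to $[0,T]$. For competing risks, the two failure probabilities are
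\begin{equation}\label{eq:F}
F_e(a_1,a_2)=\int_0^Ta_e\lambda_e(t)\exp\{-a_1\Lambda_1(t)-a_2\Lambda_2(t)\}\,\dd t\qquad(e=1,2).
\end{equation}
For the reversible model, the forward equation gives the same formula for the two off-diagonal entries, with $\lambda(t)$ replaced by $\lambda(T-t)$. We can thus treat both models together. In each, $(F_1,F_2)$ determines the transition matrix. Exchanging $(a_1,\lambda_1)$ with $(a_2,\lambda_2)$ exchanges $F_1$ with $F_2$.

\medskip\noindent\emph{Lower bound.} Let $\lambda_1^0=\lambda_2^0=b$. Take $\lambda_1=b+h$, $\lambda_2=b-h$, $a_1=a^{1+\delta}$ and $a_2=a^{1-\delta}$. For $0<\delta\le1$ and $|h|\le b$,
\[
(F_1-F_2)/a=2\int_0^Th(t)\exp(-2bat)\,\dd t+\delta\,Q(a,h),
\]
where $Q$ is analytic in $a$ and continuous in $h$. It is bounded on $|a-1|\le1/2$, uniformly in $h$ and $\delta$. Fix a nonzero, nonnegative $\chi\in C_c^\infty(0,T)$, and take $h(t)=\chi(t)\exp(2bt)\sum_{l<m}z_lt^l$. There is $C_1\ge1$ such that $\|h\|_{C^1}\le\epsilon$ whenever $|z|\le C_1^{-m}$, for all $m\ge1$. The function $F_1-F_2$ vanishes to order $m$ at $a=1$ if
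\[
2(-2b)^j\sum_{l<m}z_l\int_0^T\chi(t)t^{j+l}\,\dd t=-\delta\,\partial_a^jQ(1,h)\qquad(j=0,\ldots,m-1).
\]
The coefficients of a polynomial of degree less than $m$ are at most $C^m$ times its $L_2$-norm on a fixed interval. The Gram matrix on the left therefore has an inverse of norm at most $C^m$. Cauchy's estimate gives $|\partial_a^jQ(1,h)|\le C2^jj!$. Thus the system has the form $z=\mathsf K(z)$, where $\mathsf K$ is continuous on $|z|\le C_1^{-m}$ and $|\mathsf K(z)|\le C_2^mm!\,\delta$ for some $C_2\ge1$. For
\[
\delta=(C_1C_2)^{-m}/m!,
\]
Brouwer's fixed point theorem gives a solution. We choose the constants so that the same $\delta$ works on all $M$ intervals.

Set $a=\exp(\sigma\eta^*)$, with $\eta^*$ as in Section \ref{s:lower}. Compare this parameter with the one obtained by exchanging the two transitions. By the Schwarz lemma, the transition matrices differ by $O(|F_1-F_2|)\le(C\sigma)^m$ for small $\sigma$. The divergence \eqref{eq:KL} is at most $1/2$ when $\sigma=cn^{-1/(2m)}$, with $c$ independent of $m$. The predictors differ by $2\sigma\delta\|\eta^*\|$, so
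\[
-\log R_n(\cL_\epsilon,0)\le\frac{\log n}{2m}+m\log m+O(m).
\]
The choice $m=\lceil(\log n/\log\log n)^{1/2}\rceil$ gives the lower bound for both classes.

\medskip\noindent\emph{Upper bound.} We first prove a deterministic stability bound.

\begin{lemma}\label{l:two}
In either model, suppose that \eqref{eq:close} holds with $\lambda,\lambda'\in\cL$, $|u_e|,|u_e'|\le B'$ and $q\le4$. Put $s=|u_1-u_2|$, $\Delta=\max_e|u_e-u_e'|$ and $\ell=\log(1/\nu)$. The following hold uniformly as $\nu\to0$.
\begin{enumerate}
\item[(i)] $\Delta\le s+C\nu^{1/4}$. If $s\ge\nu^{1/5}$, then $(u_1',u_2')$ is within $C\nu/s^2$ of $(u_1,u_2)$ or of $(u_2,u_1)$.
\item[(ii)] $\Delta\le\exp[-\{1-o(1)\}(2\ell\log\ell)^{1/2}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:liou} and Lemma \ref{l:exp}, $\sum_e\{\Lambda_e(t_1)g(u_e)-\Lambda_e'(t_1)g(u_e')\}=O(\nu)$ for polynomials $g$ of degree at most four with bounded coefficients. The choice $g(x)=|x-u_1|^2|x-u_2|^2$ shows that each $u_e'$ is within $C\nu^{1/4}$ of $\{u_1,u_2\}$. The converse holds by symmetry. This proves the first claim.

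If $s\ge\nu^{1/5}$, the points are therefore matched in pairs. Let $x_e$ be the point $u_f'$ matched to $u_e$. Take for $g$ the product of three affine functions vanishing at $u_1$, $u_2$ and $x_2$, respectively, with unit gradients pointing towards $x_1$. This gives $|x_1-u_1|s^2\le C\nu$, and the bound for $x_2$ is similar.

(ii) Put $K=(2\ell\log\ell)^{1/2}$. It suffices to consider a sequence with $\nu\to0$ and $\Delta\ge\exp(-K)=\nu^{o(1)}$.

\emph{Reduction to one variable.} By (i), $s\ge\Delta/2$, and $(u_1',u_2')$ is within $\nu^{1-o(1)}$ of $(u_2,u_1)$. Let $F$ and $F'$ denote the function $F_1$ in \eqref{eq:F} for $\lambda$ and $\lambda'$. Then
\[
f(y)=F\{\exp(u_1^\top y),\exp(u_2^\top y)\}-F'\{\exp(u_2^\top y),\exp(u_1^\top y)\}
\]
satisfies $|f|_2\le\nu^{1-o(1)}$. Its Taylor polynomial of degree $\lceil\ell\rceil$ approximates it on $\cQ$ to within $O(\nu)$. For polynomials of this degree, the supremum on $\cQ$ is at most $C\ell^q$ times the $L_2$-norm, by Nikolskii's inequality. Each derivative along a segment of length $2c_0$ increases the supremum on that segment by a factor of at most $C\ell^2$, by Markov's inequality.

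Let $v=(u_1-u_2)/s$ and $x_e=v^\top u_e$. Exchanging the roles of the two parameters if necessary, assume that $|x_1|\ge|x_2|$. Then $x_2=(1-\delta)x_1$ with $\delta=s/|x_1|\in(0,2]$. The function
\[
g(z)=f(zv/x_1)=F(a,a^{1-\delta})-F'(a^{1-\delta},a),\qquad a=\exp(z),
\]
is entire in $z$, and the preceding bounds give, uniformly in $j\le\ell$,
\begin{equation}\label{eq:der}
|g^{(j)}(0)|\le\nu^{1-o(1)}(C\ell^2/|x_1|)^j .
\end{equation}

\emph{The ratio $\delta$ tends to zero.} Since $|x_1|\ge s/2=\nu^{o(1)}$, each fixed derivative in \eqref{eq:der} tends to zero. The functions $g$ are uniformly bounded on discs, so $g\to0$ locally uniformly. On the other hand, \eqref{eq:F} shows that both $F(a_1,a_2)$ and $F'(a_1,a_2)$ are $\asymp a_1/(1+a_1+a_2)$ for all $a_1,a_2>0$. For real $z$, the ratio of the two terms of $g(z)$ is thus at least $c\exp(\delta z)$. If $\delta$ stayed away from zero along a subsequence, so would $g(z)$ for a large fixed $z$. Hence $\delta\to0$.

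\emph{The logarithmic singularity.} Uniformly on the open disc $|a-1|<1$, we have $a^{1-\delta}=a-\delta a\log a+O(\delta^2)$. On this disc, therefore,
\[
g=g_0(a)+\delta\,g_1(a)\,a\log a+O(\delta^2),
\]
where $g_0(a)=(F-F')(a,a)$ and $g_1(a)=(\partial_1F'-\partial_2F)(a,a)$. These two functions are entire and bounded by $C\exp(C|a|)$. Moreover, $g_1(0)=\Lambda_1'(t_1)\ge c_-t_1$.

Consider the $m$th Taylor coefficient in $a$ at $a=1$. For $g_0$ it is at most $(C/m)^m$, and for the remainder it is $O(\delta^2)$, both by Cauchy's estimate. For $a\log a$ it has modulus $1/\{m(m-1)\}$, whereas for $a^2\log a$ it is $O(m^{-3})$. Write $g_1(a)=g_1(0)+ag_2(a)$, where the $j$th coefficient of $g_2$ is $O(2^{-j})$. By convolution, the coefficient of $g_1(a)a\log a$ has modulus at least $c/m^2$ for large $m$.

Put $L=\log(1/\delta)$, and let $m$ be the least integer exceeding $C$ with $(C/m)^m\le\delta/m^3$. Then $m\sim L/\log L$, and the $m$th coefficient of $g$ has modulus at least $c\delta/m^2$.

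\emph{Comparison.} Put $L'=\log(1/|x_1|)\ge-C$. Since $L+L'=\log(1/s)\le K+1$, we have $L,m=O(K)$, and so $m\log\ell=o(\ell)$. At $a=1$,
\[
\partial_a^m=\partial_z(\partial_z-1)\cdots(\partial_z-m+1),
\]
and $\prod_{j<m}(x+j)\le m!\,x^m$ for $x\ge1$. Thus \eqref{eq:der} gives
\[
c\delta/m^2\le\nu^{1-o(1)}(C\ell^2/|x_1|)^m .
\]
Taking logarithms yields $mL'\ge\{1-o(1)\}\ell$. Because $L'\le K+1$, it follows that $m\ge\ell^{1/2-o(1)}$ and $\log L\ge\{1/2-o(1)\}\log\ell$. Therefore
\[
LL'\sim mL'\log L\ge\{1/2-o(1)\}\ell\log\ell,\qquad \log(1/s)=L+L'\ge2(LL')^{1/2}\ge\{1-o(1)\}K .
\]
Since $\Delta\le2s$, this proves (ii).
\end{proof}

Let $b_n=\exp\{-(\log n\log\log n)^{1/2}\}$, and compute the pilot estimator over $\cL$. We may work on the event \eqref{eq:pilot}. Apply Lemma \ref{l:two}(i) with $\nu=C\rho_n$ and with the pilot as the unprimed parameter. If $\|\widetilde\eta_1-\widetilde\eta_2\|\le b_n$, report the pilot, whose error is at most $b_n+C\rho_n^{1/4}$.

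Otherwise, the same lemma gives $\max_e\|\zeta_e\|\le C\rho_n/b_n^2=o(n^{-1/4})$, so Lemma \ref{l:second} applies with $q\le2$. Fit $P(0,t_1;uy,\lambda)$ to $\widehat\Gamma_1$ in $L_2(\cQ)$, to within $1/n$, over $|u_e|\le B'$ and $\lambda\in\cL$. Report $\widehat\eta_e=\widehat u_e^\top\xi$. By Markov's inequality, the fitted and true parameters satisfy \eqref{eq:close} with $\nu=n^{-1/2}/b_n$, except with probability $O(b_n^2\log^2n)$. For this $\nu$, we have $2\ell\log\ell\sim\log n\log\log n$. Lemma \ref{l:two}(ii) and the boundedness of the loss give
\[
R_n(\cL_\epsilon,0)\le R_n(\cL,0)\le b_n^{1-o(1)},
\]
which completes the proof. \qed

\end{document}
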